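\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bdx}{\delta\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Sharp bounds for the time-parallel solution of weak constraint four-dimensional variational data assimilation}
\author{Claude}
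\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state and saddle point formulations of weak constraint four-dimensional variational data assimilation allow the linearised model and its adjoint to be applied at all time steps at once. We determine how much this can gain, in the worst case, when the model is available only through matrix-vector products. Cost is counted in rounds. In one round each of the $N\ge3$ model steps and its adjoint can be applied to $k$ vectors, and all other operations are exact and free. We consider problems with at most $p$ observations, model and observation operators of norm at most one, and a state of dimension at least $\max\{2p,4kN\}$. The eigenvalues of the background and model error covariances lie in $[\psi,1]$ with $\psi\le1/2$, and those of the observation error covariance are at least $\rho$, with $\rho\le1$. We prove that the optimal number of rounds for a root-mean-square relative error $\eps\le1/2$ is, up to absolute constants,
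\[
N+\min\Big\{\frac pk,\ N\Big(\frac{p\Lambda^2}{k\rho}\Big)^{1/3},\ \frac{N^2\Lambda}{\sqrt\rho},\ \frac{N\Lambda}{\sqrt\psi}\Big\},\qquad \Lambda=\ln\frac1\eps .
\]
The lower bound holds for all randomised algorithms, and so for every formulation and preconditioner built from such products. The first three terms of the minimum can be attained without parallelism in time, by running sequential integrations side by side on the same processors.

\vspace{\baselineskip}
\noindent{\bf Keywords:} data assimilation, weak constraint 4D-Var, saddle point systems, time-parallel methods, preconditioning, lower bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}
Variational data assimilation fits a trajectory of a numerical model to observations and to a prior estimate of the state. In the weak constraint four-dimensional method (4D-Var), the trajectory may depart from the model equations at a cost set by the model error covariance \cite{Tremolet06}. The fit is computed from a sequence of linear least-squares problems \cite{Courtier94}, and most of the time is spent in the linearised model and its adjoint. In the conventional approach, every iteration of the linear solver integrates both over the whole assimilation window. The run time is then the product of the window length and the number of iterations.

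Fisher and G\"urol \cite{Fisher17} proposed a saddle point formulation in which all the time steps can be treated simultaneously. Its iterations are much faster, but many more may be needed unless a good preconditioner is available that is also parallel in time. Gratton et al.\ \cite{Gratton18a,Gratton18b} studied preconditioners in which the model is replaced by zero or by the identity, and showed how sensitive the results are to such approximations. Later proposals retain some of the model steps \cite{TabeartPearson}, solve Stein equations \cite{Palitta23}, or use randomised low-rank approximations \cite{Dauzickaite21b}. Time-parallel implementations now exist for general finite element models \cite{HopeCollins26}.

Dau\v{z}ickait\.{e} et al.\ \cite{Dauzickaite20} compared three time-parallel formulations, with $3\times3$, $2\times2$ and $1\times1$ block coefficient matrices. They bounded the spectra and showed in which direction the extreme eigenvalues move when observations are added. They also left effective preconditioning as an open question and suggested that it should use information on the observations. Results of this kind describe particular matrices and solvers. They do not say how fast the best method could be, or how its cost would depend on the number of observations.

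We answer this question for algorithms that access the model only through products with its individual steps and their adjoints. For models of norm at most one and a large enough state dimension, Theorem~\ref{th:main} gives the worst-case cost up to absolute constants. The cost is expressed through the window length, the number of observations, the available parallelism, the accuracy, and bounds on the covariance eigenvalues. As observations are added, it first grows linearly in their number, then as the cube root, and then saturates. With many observations and sufficiently ill-conditioned background and model error covariances, no time-parallel method improves on the conventional sequential one by more than a constant factor.

The algorithms that attain the bound combine known ingredients: representers \cite{Bennett02}, randomised preconditioning \cite{Halko11,Bousserez20,Dauzickaite21a,Frangella23}, and conjugate gradients (CG). The main contribution is the lower bound. For a single matrix accessed by products, lower bounds against randomised algorithms were obtained by Braverman et al.\ \cite{Braverman20} and Chewi et al.\ \cite{Chewi24}. Derezi\'nski, Epperly and Meyer \cite{Derezinski26} obtained the sharp dependence on the condition number, the accuracy and the number of outlying singular values; see also Shamir \cite{Shamir26}. In our problem the matrix is assembled from many factors that can be probed separately and simultaneously, and the difficulty is to show that successive passes through the window cannot usefully overlap. The closest results that we know are in distributed computing. Scaman et al.\ \cite{Scaman17} bound the cost of decentralised optimisation by the diameter of the network times the square root of a condition number, for methods whose iterates stay in the span of earlier information. Langberg et al.\ \cite{Langberg20} bound the communication needed for one chain of matrix-vector products over a finite field. We make no span assumption, and we allow the number of products with each model step to be a fixed fraction of the dimension. The latter is what gives the sharp dependence on the number of observations.

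Section~\ref{sec:da} introduces the linear systems and the measure of cost. The upper and lower bounds are proved in Section~\ref{sec:bounds}, with one random matrix estimate deferred to Appendix~\ref{ap:variance}. Section~\ref{sec:consequences} draws consequences for the choice of formulation and for preconditioning, and Section~\ref{sec:conclusions} summarises the results and their limitations.

\section{Variational Data Assimilation}\label{sec:da}
\subsection{Incremental formulation}
We follow the notation of \cite{Dauzickaite20}. The state has dimension $n$ and is estimated at the times $0,1,\dots,N$. The linearised model from time $i$ to time $i+1$ is $M_i$, and the linearised observation operator at time $i$ is $H_i$. The background, model and observation error covariance matrices $B$, $Q_i$ and $R_i$ are positive definite. Let
\[
\bL=\begin{pmatrix}I&&&\\-M_0&I&&\\&\ddots&\ddots&\\&&-M_{N-1}&I\end{pmatrix},\qquad
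\begin{aligned}\bH&=\diag(H_0,\dots,H_N),\\ \bD&=\diag(B,Q_1,\dots,Q_N),\\ \bR&=\diag(R_0,\dots,R_N).\end{aligned}
\]
The number of observations is the number of rows of $\bH$. Given vectors $\bb$ and $\bd$, the inner loop seeks the minimiser $\bdx^a$ of
\begin{equation}\label{eq:cost}
J(\bdx)=\tfrac12\|\bL\bdx-\bb\|^2_{\bD^{-1}}+\tfrac12\|\bH\bdx-\bd\|^2_{\bR^{-1}} .
\end{equation}
It can be found from a linear system with any of the coefficient matrices
\[
\cA_3=\begin{pmatrix}\bD&\mathbf0&\bL\\\mathbf0&\bR&\bH\\\bL^T&\bH^T&\mathbf0\end{pmatrix},\qquad
\cA_2=\begin{pmatrix}\bD&\bL\\\bL^T&-\bH^T\bR^{-1}\bH\end{pmatrix},\qquad
\cA_1=\bL^T\bD^{-1}\bL+\bH^T\bR^{-1}\bH .
\]
The change of variable $\bdx=\bL^{-1}\bD^{1/2}\bv$ gives the forcing formulation
\begin{equation}\label{eq:forcing}
(\bI+\bF^T\bF)\bv=\bD^{-1/2}\bb+\bF^T\bR^{-1/2}\bd,\qquad \bF=\bR^{-1/2}\bH\bL^{-1}\bD^{1/2}.
\end{equation}
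We measure errors in the $\cA_1$-norm, for which $\|\bdx-\bdx^a\|^2_{\cA_1}=2(J(\bdx)-J(\bdx^a))$. Under the change of variable this is the energy norm of \eqref{eq:forcing}.

\subsection{Time-parallel algorithms}\label{sec:model}
An algorithm is given $\bD$, $\bR$, $\bH$, $\bb$ and $\bd$, and learns about the model in \emph{rounds}. In one round it submits, for every $i$, at most $k$ vectors to be multiplied by $M_i$ and at most $k$ vectors to be multiplied by $M_i^T$. The vectors may be any measurable functions of the given data, the results of earlier rounds and random numbers. All other computation and communication is exact and free.

With $k=1$, a product with $\cA_3$ or $\cA_2$ takes one round, a product with $\cA_1$ takes two, and a product with $\bL^{-1}$ or $\bL^{-T}$ takes $N$. A preconditioner built from $\bD$, $\bR$ and $\bH$ is free, however complicated it is. A preconditioner that uses the model is charged for the rounds needed to construct and apply it.

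Multiplying $\bD$ and $\bR$ by a common factor does not change $\bdx^a$, so we may scale $\bD$ to have norm at most one. We consider the class of problems with at most $p$ observations, arbitrary $\bb$ and $\bd$, and
\begin{equation}\label{eq:class}
\|M_i\|\le1,\qquad\|H_i\|\le1,\qquad\psi\bI\preceq\bD\preceq\bI,\qquad\bR\succeq\rho\bI .
\end{equation}
An algorithm has \emph{accuracy} $\eps$ if its output $\bdx$ satisfies
\begin{equation}\label{eq:accuracy}
\E\|\bdx-\bdx^a\|^2_{\cA_1}\le\eps^2\|\bdx^a\|^2_{\cA_1}
\end{equation}
for every problem in the class, where the expectation is over its random numbers. We write $T(\eps)$ for the least $T$ such that some algorithm has accuracy $\eps$ and never uses more than $T$ rounds.

\section{Bounds on the number of rounds}\label{sec:bounds}
Our main result is the following. Throughout, $\Lambda=\ln(1/\eps)$.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $N\ge3$, $p\ge1$, $k\ge1$ and $n\ge\max\{2p,4kN\}$ be integers, and let $0<\psi\le1/2$, $0<\rho\le1$ and $0<\eps\le1/2$. Then $c\,\Theta\le T(\eps)\le C\,\Theta$, where
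\begin{equation}\label{eq:theta}
\Theta=N+\min\Big\{\frac pk,\ N\Big(\frac{p\Lambda^2}{k\rho}\Big)^{1/3},\ \frac{N^2\Lambda}{\sqrt\rho},\ \frac{N\Lambda}{\sqrt\psi}\Big\}.
\end{equation}
\end{theorem}

The lower bound is proved with orthogonal matrices $M_i$. It therefore also applies to any larger class of problems, including classes that allow unstable models.

\subsection{Preliminaries}
We use three published results.

\begin{theorem}[See Chapter 6 of Saad \cite{Saad03}]\label{th:cg}
The energy norm of the error in preconditioned CG never increases. If the preconditioned matrix has condition number at most $\kappa$, then $j$ iterations multiply this norm by at most $2\exp(-2j/\sqrt\kappa)$.
\end{theorem}

\begin{theorem}[From Section 10 of Halko, Martinsson and Tropp \cite{Halko11}]\label{th:hmt}
Let $F$ be a real matrix with singular values $s_1\ge s_2\ge\cdots$, and let $q\ge4$. Let $\Omega$ be a standard Gaussian matrix with $2q$ columns, and let the columns of $Y$ be an orthonormal basis of the range of $F\Omega$. With probability at least $1-6e^{-q}$,
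\[
\|(I-YY^T)F\|\le26\,s_{q+1}+12\,q^{-1/2}\|F\|_F\le38\,q^{-1/2}\|F\|_F .
\]
\end{theorem}

This is their tail bound with target rank and oversampling both equal to $q$, and with the constants rounded up. If $2q$ exceeds one of the dimensions of $F$, the left-hand side vanishes almost surely.

\begin{theorem}[See Johansson \cite{Johansson97} and Chapter 6 of Simon \cite{Simon05}]\label{th:szego}
Let $U$ be a Haar distributed unitary matrix of any order, and let $a_1,a_2,\dots$ be real numbers that decay geometrically. Then
\[
\E\exp\Big(\sum_{j\ge1}a_j\re\tr U^j\Big)\le\exp\Big(\frac14\sum_{j\ge1}ja_j^2\Big).
\]
\end{theorem}

\subsection*{Notation}
We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$. We identify $\C^m$ with $\R^{2m}$. A complex matrix then acts as a real matrix whose transpose corresponds to the conjugate transpose, denoted by $*$.

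\subsection{Upper bounds}\label{sec:upper}
\begin{lemma}\label{lem:pipeline}
The products of $\bL^{-1}$, or of $\bL^{-T}$, with $r$ given vectors can be computed in $N+\lceil r/k\rceil-1$ rounds.
\end{lemma}
\begin{proof}
Divide the vectors into groups of at most $k$. In the forward substitution for group $g$, apply $M_i$ in round $g+i$. Back substitution is analogous.
\end{proof}

Parts (i)--(iii) of the next theorem place no restriction on the model.

\begin{theorem}\label{th:upper}
Let $N\ge1$ and $0<\eps\le1/2$, and suppose that there are at most $p$ observations.
\begin{enumerate}[label=(\roman*)]
\item The minimiser can be computed exactly in $2N+\lceil p/k\rceil$ rounds.
\item If a bound $\|\bF\|_F^2\le\phi$ is known and $q\ge\max\{4,\ln(12/\eps^2)\}$ is an integer, then \eqref{eq:accuracy} can be achieved in $O(q/k+N\Lambda\sqrt{1+\phi/q})$ rounds.
\item CG applied to \eqref{eq:forcing} achieves \eqref{eq:accuracy} in $O(N\Lambda\sqrt{1+\|\bF\|^2})$ rounds.
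\item Under \eqref{eq:class}, CG applied to $\cA_1$ with the preconditioner $4\psi^{-1}\bI+\bH^T\bR^{-1}\bH$ achieves \eqref{eq:accuracy} in $O(N\Lambda/\sqrt\psi)$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Form $\bF^T$ by at most $p$ products with $\bL^{-T}$, using Lemma~\ref{lem:pipeline}. Solve \eqref{eq:forcing}, and recover $\bdx^a$ by one product with $\bL^{-1}$.

(ii) Form $\bF\Omega$ and then $Y^T\bF$, with $\Omega$ and $Y$ as in Theorem~\ref{th:hmt}. This takes $O(N+q/k)$ rounds. The matrix $\mathbf P=\bI+\bF^TYY^T\bF$ is now known, and
\[
\bI+\bF^T\bF-\mathbf P=\bF^T(I-YY^T)\bF .
\]
Since $\mathbf P\succeq\bI$, the eigenvalues of $\mathbf P^{-1}(\bI+\bF^T\bF)$ lie in $[1,1+38^2\phi/q]$, except with probability at most $\eps^2/2$. Starting from zero, run the number of preconditioned CG iterations that reduces the error by the factor $\eps/2$ for this interval. Each takes $2N$ rounds. The error does not increase in the exceptional case, so the mean squared relative error is at most $\eps^2/4+\eps^2/2$.

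(iii) This follows from Theorem~\ref{th:cg}, because each iteration takes $2N$ rounds.

(iv) By \eqref{eq:class}, $\|\bL\|\le2$ and $\|\bL^{-1}\|\le N+1$. Hence $(N+1)^{-2}\bI\preceq\bL^T\bD^{-1}\bL\preceq4\psi^{-1}\bI$, and the preconditioned matrix has condition number at most $4(N+1)^2/\psi$. Each iteration takes two rounds.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Each row of $\bH\bL^{-1}$ consists of $N+1$ blocks of norm at most one. Thus
\begin{equation}\label{eq:Fnorms}
\|\bF\|_F^2\le p(N+1)/\rho,\qquad\|\bF\|^2\le(N+1)^2/\rho .
\end{equation}
Parts (i), (iii) and (iv) of Theorem~\ref{th:upper} give the first, third and fourth terms of the minimum. Denote the second term by $\Theta_2$, so that $\Theta_2^{3/2}=N^{3/2}\Lambda\sqrt{p/(k\rho)}$. It matters only if $\Theta_2\le p/k$, and then $\Theta_2\ge N^{3/2}\Lambda$. The choice $q=\lceil2k\Theta_2\rceil\ge10\Lambda$ is therefore allowed in part (ii). By \eqref{eq:Fnorms}, it gives $O(\Theta_2)$ rounds.
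\end{proof}

\subsection{Bounds for products of random unitary matrices}\label{sec:haar}
Let $U_1,\dots,U_\ell$ be independent Haar distributed unitary matrices of order $m$, and put $U=U_\ell\cdots U_1$. In this subsection, a round consists of at most $k$ products with each $U_i$ and at most $k$ with each $U_i^*$. Expectations include the choice of the $U_i$. By conditioning on its random numbers, we may take the algorithm to be deterministic.

Split each round into two half-rounds, the first for the products with the $U_i$ and the second for those with the $U_i^*$. Let $\E_t$ denote expectation conditional on the results of the first $t$ half-rounds. At that point $U_i$ is known on the subspace $K_i$ spanned by the vectors submitted to $U_i$ and the vectors returned by $U_i^*$. We have $\dim K_i\le kt$, and we write $K_i'=U_iK_i$. Without changing the information obtained, we may assume that the next vectors submitted to $U_i$ are orthonormal and lie in $K_i^\perp$. Likewise, those submitted to $U_i^*$ are orthonormal and lie in $K_i'^\perp$.

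The following fact is standard; compare Theorem 3.1 of \cite{Derezinski26}.

\begin{lemma}\label{lem:haar}
Conditional on the first $t$ half-rounds, the restrictions $U_i:K_i^\perp\to K_i'^\perp$ are independent and Haar distributed.
\end{lemma}
\begin{proof}
Given the values of a Haar unitary map on a fixed subspace, its restriction to the orthogonal complement is a Haar unitary map onto the complement of the image. The same holds for its adjoint. The subspaces submitted in a half-round are fixed by the earlier results, so the claim follows by induction on $t$.
\end{proof}

We first show that one pass through the factors cannot be shortened by more than a constant factor. The proof also introduces the method used for repeated passes.

\begin{lemma}\label{lem:chain}
Let $m\ge2k\ell$ and let $e\in\C^m$ be a fixed unit vector. Any estimate of $Ue$ computed in $T$ rounds has mean squared error at least $1-4T/\ell$.
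\end{lemma}
\begin{proof}
We may assume that $T\le\ell/4$, so that $\dim K_i\le m/2$ throughout. Put $x_1=e$ and $x_{i+1}=U_ix_i$. Let $P_i$ and $P_i'$ be the orthogonal projectors onto $K_i$ and $K_i'$ after $t$ half-rounds, and let $y_i=\E_tx_i$. By Lemma~\ref{lem:haar}, $x_i$ and $U_i$ are conditionally independent, and
\[
y_{i+1}=U_iP_iy_i,\qquad
\Cov_t(x_{i+1})=U_iP_i\Cov_t(x_i)P_iU_i^*+\frac{\E_t\|(I-P_i)x_i\|^2}{m-\dim K_i}(I-P_i').
\]
The first identity gives $\sum_i\|(I-P_i)y_i\|^2\le1$. The second gives $\Cov_t(x_i)\preceq(2/m)I$, by induction on $i$.

Consider $\Phi_t=\sum_{i=1}^\ell\|P_ix_i\|^2$. A vector $v$ submitted to $U_i$ increases it by $|v^*x_i|^2$. A vector $w$ submitted to $U_i^*$ increases it by $|w^*x_{i+1}|^2$, and here $w^*y_{i+1}=0$. In either kind of half-round, the expected total increase is at most $1+2k\ell/m\le2$. Hence $\E\Phi_{2T}\le4T$.

For $t=2T$ we have $\ell\|y_{\ell+1}\|^2\le\sum_i\|P_iy_i\|^2\le\E_t\Phi_t$. The smallest possible mean squared error is that of the conditional mean, which is $1-\E\|y_{\ell+1}\|^2\ge1-4T/\ell$.
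\end{proof}

Now fix $0<\beta<1$ and put
\[
\sigma=1-\beta^2,\qquad\alpha=\beta^{1/\ell}.
\]
The series $(I-\beta U)^{-1}=\sum_j\beta^jU^j$ involves about $1/\sigma$ passes through the factors. The next theorem shows that these passes cannot be overlapped until a fixed fraction of each factor has been seen.

\begin{theorem}\label{th:ring}
There are absolute constants $0<c_1\le1\le C_1$ with the following property. Suppose that $\beta\ge1/22$, $m\sigma\ge C_1k\ell$ and $T\le c_1m/k$, and let $e\in\C^m$ be a fixed unit vector. Any estimate of $(I-\beta U)^{-1}e+(I-\beta U^*)^{-1}e$ computed in $T$ rounds has mean squared error at least
\[
\frac{c_1}{\sigma}\exp\Big(-\frac{C_1\sigma T}{\ell}\Big).
\]
\end{theorem}

We collect some identities before the proof. Vectors $x\in(\C^m)^\ell$ have components $x_1,\dots,x_\ell$, with indices taken modulo $\ell$. Define a unitary matrix $V$ by $(Vx)_{i+1}=U_ix_i$. Let $K$ be the direct sum of the $K_i$, with $K_i$ placed in component $i$, and let $K'=VK$. Denote the orthogonal projectors onto $K$ and $K'$ by $P$ and $P'$, and set
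\[
G=(I-\alpha V)^{-1},\qquad G_0=(I-\alpha VP)^{-1}.
\]
The $(1,1)$ block of $G$ is $(I-\beta U)^{-1}$. The other diagonal blocks have the same form, with the factors of $U$ permuted cyclically. The matrices $P$, $P'$ and $G_0$ depend on $t$ and are known to the algorithm. For a vector $a$, define
\[
a^\sharp=(I-P)G_0a\in K^\perp,\qquad a^\flat=(I-P')G_0^*a\in K'^\perp .
\]
Informally, $a^\sharp$ is what emerges when $a$ is propagated through the known parts of the factors for as long as possible. The vector $a^\flat$ is the same for backward propagation.

\begin{lemma}\label{lem:identities}
After any number $t$ of half-rounds, the following hold for all vectors $a$ and $a'$ known at that point.
\begin{enumerate}[label=(\alph*)]
\item $\E_tG=G_0$. Also, $G_0r=r$ for $r\in K^\perp$ and $w^*G_0=w^*$ for $w\in K'^\perp$.
\item $(G-G_0)a'=(G-I)a'^\sharp$ and $a^*(G-G_0)a'=(a^\flat)^*(G-I)a'^\sharp$.
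\item Both $\|a^\sharp\|^2$ and $\|a^\flat\|^2$ are at most $2\re(a^*G_0a)-\|a\|^2$. If $a\in K^\perp$ or $a\in K'^\perp$, both are at most $\|a\|^2$. Moreover, $\re(a^*Ga)\ge\|a\|^2/2$.
\item Let $r\in K^\perp$ be known and let $z=(G-I)r$. Then $\E_tz=0$ and, for every $i$,
\begin{equation}\label{eq:flux}
\sigma\|z_i\|^2=\sum_{j=1}^\ell\alpha^{2j}\big(\|r_{i-j}\|^2+2\re r_{i-j}^*z_{i-j}\big).
\end{equation}
In particular, $\beta^2\|r\|^2/\sigma\le\E_t\|z_i\|^2\le\|r\|^2/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:haar}, replacing $V$ by $VP+\zeta V(I-P)$ with $|\zeta|=1$ does not change its conditional distribution. This turns $G$ into a power series in $\zeta$ with constant term $G_0$, and we average over $\zeta$. The other claims follow from $VPr=0$ and $w^*VP=0$.

(b) Since $V(I-P)=(I-P')V$ and $\alpha VG=G-I$, the two resolvent identities read
\[
G-G_0=(G-I)(I-P)G_0=G_0(I-P')(G-I).
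\]
The first gives $(G-G_0)a'=(G-I)a'^\sharp=(G-G_0)a'^\sharp$. Now apply the second.

(c) If $\|W\|<1$ and $u=(I-W)^{-1}a$, then $Wu=u-a$, and so
\begin{equation}\label{eq:ward}
\|u\|^2-\|Wu\|^2=2\re(a^*u)-\|a\|^2 .
\end{equation}
Use this with $W=\alpha VP$, with $W=\alpha V^*P'=(\alpha VP)^*$, and with $W=\alpha V$. For $a\in K^\perp$ or $a\in K'^\perp$, part (a) gives $a^*G_0a=\|a\|^2$.

(d) We have $\E_tz=(G_0-I)r=0$. Also $z=\alpha V(z+r)$, so $\|z_{i+1}\|^2=\alpha^2\|z_i+r_i\|^2$. Applying this $\ell$ times gives \eqref{eq:flux}. Take expectations and use $\beta^2\le\alpha^{2j}\le1$.
\end{proof}

The key estimate says that the unknown part of the solution is not concentrated in any direction that the algorithm could submit next, whatever it has submitted before. It is proved in Appendix~\ref{ap:variance}.

\begin{lemma}\label{lem:variance}
Suppose that $m\sigma\ge256\,\ell$ and that $\dim K_i\le m/2$ for every $i$. For all known vectors $a$ and $a'$,
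\[
\E_t|a^*(G-G_0)a'|^2\le\frac{26}{m\sigma}\|a^\flat\|^2\|a'^\sharp\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:ring}]
Put $\tau=\ell/\sigma\ge1$, $a_0=1/(4\cdot22^2)$ and $c_0=a_0/52$, so that $\beta^2\ge4a_0$. Assume that $T\le c_0m/k$ and that $m\sigma/(k\ell)$ exceeds a sufficiently large absolute constant. Lemma~\ref{lem:variance} then applies for all $t\le2T$.

Place $e$ in component $1$ and let $x=Ge$. After $t$ half-rounds, put $r_t=e^\sharp$ and $z=x-G_0e=(G-I)r_t$. We follow the part of $x$ that lies outside the known subspace,
\[
\Psi_t=\E_t\|(I-P)x\|^2=\|r_t\|^2+\E_t\|(I-P)z\|^2 .
\]
By Lemma~\ref{lem:identities}(d),
\begin{equation}\label{eq:psi_basic}
4a_0\tau\|r_t\|^2\le\E_t\|z\|^2\le\tau\|r_t\|^2,\qquad\Psi_t\le2\tau\|r_t\|^2,\qquad\Psi_0\ge4a_0\tau .
\end{equation}

\emph{Step 1: the loss in one half-round.} Suppose that the next half-round uses the $U_i$. Then $K$ is enlarged by at most $k\ell$ orthonormal vectors $v\in K^\perp$. For each of them, $v^*x=v^*r_t+v^*z$ and $\|v^\flat\|\le1$. By Lemma~\ref{lem:variance},
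\[
\Psi_t-\E_t\Psi_{t+1}=\sum_v\E_t|v^*x|^2\le\Big(1+\frac{26k\ell}{m\sigma}\Big)\|r_t\|^2 .
\]
Suppose instead that it uses the $U_i^*$. Then $K$ is enlarged by the vectors $V^*w$, for at most $k\ell$ orthonormal vectors $w\in K'^\perp$. Here
\[
(V^*w)^*x=\alpha^{-1}w^*(x-e)=\alpha^{-1}w^*z ,
\]
because $w^*G_0e=w^*e$. The loss is therefore at most $26k\ell\|r_t\|^2/(\alpha^2m\sigma)$. As $\alpha\ge1/22$, in both cases we have
\begin{equation}\label{eq:loss}
\Psi_t-\E_t\Psi_{t+1}\le(1+a_0)\|r_t\|^2 .
\end{equation}

\emph{Step 2: comparison of $\Psi_t$ with $\|r_t\|^2$.} Let $X=\re\tr(I-\beta U)^{-1}-m$ and $X_t=\E_tX$. The diagonal blocks of $G$ all have the same trace, so $\re\tr G_0=\ell m+\ell X_t$. Since $G_0(I-P)=I-P$, it follows that $\re\tr(PG_0)=\dim K+\ell X_t$. Sum Lemma~\ref{lem:variance} over an orthonormal basis of $K$ and use Lemma~\ref{lem:identities}(c):
\[
\E_t\|Pz\|^2\le\frac{26}{m\sigma}\big(\dim K+2\ell X_t\big)\|r_t\|^2 .
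\]
We have $\dim K\le2c_0m\ell$. If $X_t\le c_0m$, the right-hand side is at most $104c_0\tau\|r_t\|^2=2a_0\tau\|r_t\|^2$. By \eqref{eq:psi_basic},
\begin{equation}\label{eq:good}
\Psi_t\ge(1+2a_0\tau)\|r_t\|^2\qquad\text{whenever }X_t\le c_0m .
\end{equation}

The opposite event is rare. Theorem~\ref{th:szego} with $a_j=s\beta^j$, followed by Jensen's inequality, gives $\E\exp(sX_t)\le\exp(s^2/(4\sigma^2))$ for all $s>0$. Hence $X_t>c_0m$ has probability at most $\exp(-c_0^2m^2\sigma^2)$. By Lemma~\ref{lem:identities}(a) and (c), $\|r_t\|^2\le2|\E_t(e^*Ge)|$. By Lemma~\ref{lem:variance} at $t=0$, $\E|e^*Ge|^2\le1+26/(m\sigma)\le4$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:bad}
\E\big[\|r_t\|^2\,\mathbf1_{\{X_t>c_0m\}}\big]\le\xi:=4\exp(-c_0^2m^2\sigma^2/2).
\end{equation}

\emph{Step 3: the recursion.} Let $\chi=1-(1+a_0)/(1+2a_0\tau)$. Combining \eqref{eq:loss}, \eqref{eq:good} and \eqref{eq:bad} gives $\E\Psi_{t+1}\ge\chi\,\E\Psi_t-2\xi$. Since $\tau\ge1$,
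\[
\frac1\chi=1+\frac{1+a_0}{a_0(2\tau-1)}\le\exp\Big(\frac2{a_0\tau}\Big),\qquad\frac1{1-\chi}\le2\tau .
\]
Thus
\[
\E\Psi_{2T}\ge4a_0\tau\exp\Big(-\frac{4T}{a_0\tau}\Big)-16\tau\exp(-c_0^2m^2\sigma^2/2).
\]
Now $T/\tau\le c_0m\sigma$ and $m\sigma$ is large, so the second term is at most half of the first. By \eqref{eq:psi_basic},
\begin{equation}\label{eq:residual}
\E\|r_{2T}\|^2\ge a_0\exp\Big(-\frac{4T}{a_0\tau}\Big).
\end{equation}

\emph{Step 4: the error.} The vector to be estimated is $G_{11}e+G_{11}^*e$, where $G_{11}=(I-\beta U)^{-1}$. Take $t=2T$ and introduce $\zeta$ as in the proof of Lemma~\ref{lem:identities}(a). The deviation of $G_{11}e$ from its conditional mean is $z_1$, which contains only positive powers of $\zeta$. The deviation of $G_{11}^*e$ contains only negative powers. The two deviations are therefore conditionally uncorrelated, and every estimate has mean squared error at least
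\[
\E\|z_1\|^2\ge\beta^2\,\E\|r_{2T}\|^2/\sigma .
\]
The theorem follows from \eqref{eq:residual}, with $c_1$ small enough and $C_1$ large enough.
\end{proof}

\subsection{Lower bounds for weak constraint 4D-Var}\label{sec:lower}
We now build 4D-Var problems from random unitary matrices. An algorithm with accuracy $\eps$ satisfies \eqref{eq:accuracy} for each choice of these matrices, and hence also after both sides are averaged over them. If a construction uses fewer than $n$ state variables, we add unobserved variables with identity dynamics, identity covariances and zero data. These decouple from the rest. Throughout, $N\ge3$ and $h=\lfloor N/3\rfloor$.

\begin{lemma}\label{lem:N}
If $n\ge4kN$ and $\eps\le1/2$, then $T(\eps)\ge N/24$. Moreover, $T(\eps^s)\le2s\,T(\eps)$ for every integer $s\ge1$.
\end{lemma}
\begin{proof}
Let $\ell=N-h$ and $m=2k\ell$. Take the state space $\C^m$, no observations and $\bD=\bI$. Let the first $h$ model steps be the identity and the remaining ones be $U_1,\dots,U_\ell$. Let the blocks $0,\dots,h$ of $\bb$ equal $e/(h+1)$ for a unit vector $e$, and let the others be zero. Then $\bdx^a=\bL^{-1}\bb$ has last block $Ue$, and $\|\bdx^a\|_{\cA_1}^2=1/(h+1)$.

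Every $\bv$ satisfies $\|\bv\|^2_{\cA_1}=\|\bL\bv\|^2\ge\|v_N\|^2/(N+1)$. By Lemma~\ref{lem:chain}, an algorithm with accuracy $\eps$ and $T$ rounds has
\[
\frac14\ge\eps^2\ge\frac{h+1}{N+1}\Big(1-\frac{4T}\ell\Big).
\]
As $h+1\ge(N+1)/3$, this gives $T\ge\ell/16\ge N/24$.

For the second claim, let $\bdx$ be the output of the algorithm. One more round gives the data $\bb-\bL\bdx$ and $\bd-\bH\bdx$ of a problem in the same class, whose minimiser is $\bdx^a-\bdx$. Repeating the algorithm $s$ times gives $T(\eps^s)\le s(T(\eps)+1)$, and $T(\eps)\ge1$ by the first claim.
\end{proof}

The second construction carries two copies of $\C^m$ through independent random dynamics. Their sum is uncertain in the first third of the window, and their difference is observed in the last third. Information that goes forward through one copy and back through the other then passes around the cycle of Theorem~\ref{th:ring}.

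Fix integers $m\ge1$ and $1\le j\le h$, numbers $0<\psi\le1/2$ and $\rho'>0$, and a unit vector $e\in\C^m$. On the state space $\C^m\times\C^m$, let $S_\pm(x',x'')=(x'\pm x'')/\sqrt2$. The problem is defined as follows.
\begin{enumerate}[label=\alph*)]
\item $M_{h+i-1}=\diag(U_i',U_i'')$ for $1\le i\le h$, with $2h$ independent Haar unitary matrices. All other model steps are the identity.
\item $B=Q_1=\dots=Q_h=\psi I+(1-\psi)S_+^*S_+$, and $Q_i=\psi I$ for $i>h$.
\item $H_i=S_-$ and $R_i=\rho'I$ at the times $i=2h+1,\dots,2h+j$. There are no other observations.
\item The blocks $0,\dots,h$ of $\bb$ equal $S_+^*e/(h+1)$. The other blocks, and $\bd$, are zero.
\end{enumerate}
This problem has $4m$ real state variables and $2mj$ observations, and it satisfies \eqref{eq:class} if $\rho'\ge\rho$.

Let $\Gamma$ be the $j\times j$ matrix with entries $\Gamma_{ss'}=\psi(h+\min\{s,s'\})+\rho'\delta_{ss'}$, and let $\mathbf1$ be the vector of ones. Define $\gamma$, $\eta$ and $\beta\in(0,1)$ by
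\begin{equation}\label{eq:eta}
\gamma=\frac1{\mathbf1^T\Gamma^{-1}\mathbf1},\qquad\eta=\frac{(h+1)\psi+\gamma}{(h+1)(1-\psi)}=\frac{(1-\beta)^2}{4\beta},
\end{equation}
and again put $\sigma=1-\beta^2$. Since $\rho'/j\le\gamma\le\mathbf1^T\Gamma\mathbf1/j^2\le2h\psi+\rho'/j$, we have
\begin{equation}\label{eq:eta_bounds}
\psi\le\eta\le6\psi+\frac{2\rho'}{jh},\qquad2\sqrt{\beta\eta}\le\sigma\le4\sqrt\eta .
\end{equation}
If $\eta\le5$, then $\beta\ge1/22$. Also, $\sigma$ is continuous in $\rho'$ and tends to one as $\rho'\to\infty$.

\begin{lemma}\label{lem:hard}
Let $\ell=2h$, and suppose that $\beta\ge1/22$, $m\sigma\ge C_1k\ell$ and $\eps\le\eps_0:=c_1/4$. An algorithm that satisfies \eqref{eq:accuracy} in $T$ rounds for all the problems just defined has
\[
T\ge\min\Big\{\frac{c_1m}k,\ \frac{\ell\Lambda}{C_1\sigma}\Big\}.
\]
\end{lemma}
\begin{proof}
The minimiser of \eqref{eq:cost} is the conditional mean of a trajectory $\mathbf x$ with $\bL\mathbf x\sim\mathcal N(\bb,\bD)$, given that $\bH\mathbf x$ plus independent $\mathcal N(\mathbf0,\bR)$ noise equals $\bd$. Before conditioning, $x_h$ has mean $S_+^*e$ and covariance
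\[
(h+1)\big(\psi I+(1-\psi)S_+^*S_+\big).
\]
Let $W'=U_h'\cdots U_1'$, $W''=U_h''\cdots U_1''$ and $W=\diag(W',W'')$. Each of the $j$ observed vectors equals $S_-Wx_h$ plus an error that is independent of $x_h$. The later model errors are isotropic, the model steps are unitary and $S_-S_-^*=I$. Hence the $j$ errors have joint covariance $\Gamma\otimes I$. For the estimation of $x_h$, the observations are thus equivalent to one observation of $S_-Wx_h$ with value zero and error covariance $\gamma I$.

Put $Z=S_-WS_+^*=(W'-W'')/2$ and $u=S_+\delta x_h^a$. The formula for a Gaussian conditional mean gives
\[
u=e-\frac1{1-\psi}Z^*(ZZ^*+\eta I)^{-1}Ze=\frac1{1-\psi}\big(\eta(Z^*Z+\eta I)^{-1}e-\psi e\big).
\]
The matrix $U=W''^*W'$ is a product of $\ell$ independent Haar unitary factors. A round of Section~\ref{sec:model} provides at most $k$ products with each factor and at most $k$ with its adjoint. By \eqref{eq:eta},
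\[
Z^*Z+\eta I=\frac{2I-U-U^*}4+\eta I=\frac{(I-\beta U)^*(I-\beta U)}{4\beta}.
\]
With $\omega=(1-\beta)/(1+\beta)\ge\sigma/4$, this gives
\begin{equation}\label{eq:u}
(1-\psi)u=\omega\big[(I-\beta U)^{-1}+(I-\beta U^*)^{-1}-I\big]e-\psi e .
\end{equation}

For any $\bv$, the blocks $0,\dots,h$ of $\bL\bv$ sum to $v_h$. Since $\bD^{-1}\succeq\bI$ and $\bD^{-1}\bb=\bb$, it follows that
\[
\|\bv\|_{\cA_1}^2\ge\frac{\|S_+v_h\|^2}{h+1},\qquad
\|\bdx^a\|^2_{\cA_1}=(\bL\bdx^a)^T\bD^{-1}\bb=\frac{\re(e^*u)}{h+1}.
\]
The matrix in brackets in \eqref{eq:u} has expectation $I$, so $\E\re(e^*u)\le\omega/(1-\psi)$. If $T\le c_1m/k$, apply the first relation to the error $\bv=\bdx-\bdx^a$. Then \eqref{eq:accuracy}, \eqref{eq:u} and Theorem~\ref{th:ring} give
\[
\eps^2\frac\omega{1-\psi}\ge\frac{\omega^2}{(1-\psi)^2}\,\frac{c_1}\sigma\exp\Big(-\frac{C_1\sigma T}\ell\Big).
\]
Hence $\exp(-C_1\sigma T/\ell)\le\eps^2/\eps_0\le\eps$, as required.
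\end{proof}

It remains to choose how the observations are distributed in time. Repeating the same observations at $j$ times makes the problem more ill-conditioned, but leaves only $p/j$ independent observed directions. The cube root in \eqref{eq:theta} comes from balancing these two effects.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
By the second part of Lemma~\ref{lem:N}, applied with an absolute constant $s$ such that $2^{-s}\le\eps_0$, it suffices to treat $\eps\le\eps_0$. We claim that, for $1\le j\le h$,
\begin{equation}\label{eq:for_j}
T(\eps)\gtrsim\min\Big\{\frac p{jk},\ N\Lambda\sqrt{\frac{jN}\rho},\ \frac{N\Lambda}{\sqrt\psi}\Big\}.
\end{equation}
Let $m=\lfloor p/(2j)\rfloor$, so that $4m\le n$, and let $\ell=2h$. If $m<2C_1k\ell$, then $p/(jk)\lesssim N$ and \eqref{eq:for_j} follows from Lemma~\ref{lem:N}. Otherwise, start with $\rho'=\rho$. By \eqref{eq:eta_bounds}, $\eta\le5$, and so $\beta\ge1/22$.

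If $m\sigma\ge C_1k\ell$, then Lemma~\ref{lem:hard} and the upper bounds in \eqref{eq:eta_bounds} give \eqref{eq:for_j}. If not, increase $\rho'$ until $\sigma=C_1k\ell/m\le1/2$. Then $\beta\ge1/\sqrt2$, and Lemma~\ref{lem:hard} gives $T(\eps)\gtrsim m/k\gtrsim p/(jk)$. This proves the claim.

The first two terms in \eqref{eq:for_j} are equal at
\[
j_*=\frac1N\Big(\frac{p\sqrt\rho}{k\Lambda}\Big)^{2/3},
\]
where their common value is $N(p\Lambda^2/(k\rho))^{1/3}$. Choose $j=1$ if $j_*<1$, $j=\lfloor j_*\rfloor$ if $1\le j_*\le h$, and $j=h$ if $j_*>h$. The smaller of the two terms is then at least a constant times the first, second or third term of the minimum in \eqref{eq:theta}, respectively. Together with $T(\eps)\ge N/24$, this gives $T(\eps)\gtrsim\Theta$.
\end{proof}

\section{Consequences for solvers and preconditioners}\label{sec:consequences}
\subsection{The number of observations}
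The first three terms of the minimum in \eqref{eq:theta} change order at
\[
p_1=kN^{3/2}\Lambda/\sqrt\rho\qquad\text{and}\qquad p_2=kN^3\Lambda/\sqrt\rho .
\]
The first is the smallest of the three for $p\le p_1$, the second for $p_1\le p\le p_2$, and the third for $p\ge p_2$. The fourth term does not depend on $p$ and caps the other three.

A round of Section~\ref{sec:model} occupies about $kN$ processors. These could instead run $kN$ independent sequential integrations, each advancing by one step per round. The next corollary compares the two ways of using them.

\begin{cor}\label{cor:sequential}
Under the assumptions of Theorem~\ref{th:main}, suppose that the minimum in \eqref{eq:theta} is attained by one of its first three terms, as it is when $\psi\le\rho/N^2$. Then accuracy $\eps$ can be reached in $O(T(\eps))$ steps using only sequential integrations, at most $kN$ of them at a time. If $\psi\le\rho/N^2$ and $p\ge p_2$, then CG applied to \eqref{eq:forcing} on one processor reaches it in $O(T(\eps))$ steps.
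\end{cor}
\begin{proof}
Running $r$ integrations in batches of $kN$ takes $N\lceil r/(kN)\rceil\le N+r/k$ steps. This can replace Lemma~\ref{lem:pipeline} in parts (i) and (ii) of Theorem~\ref{th:upper}, and part (iii) is already sequential. Now use the lower bound in Theorem~\ref{th:main}.
\end{proof}

Even in the intermediate range, the gain over one processor is limited. For every $q\ge1$, CG applied to \eqref{eq:forcing} needs $O(q+\Lambda\sqrt{1+\|\bF\|_F^2/q})$ iterations \cite{Axelsson86}. Take $q\asymp(pN\Lambda^2/\rho)^{1/3}$. When the cube root term attains the minimum in \eqref{eq:theta}, the sequential cost is then $O((kN)^{1/3}T(\eps))$. So in this range $kN$ processors reduce the worst-case time by at most a factor of order $(kN)^{1/3}$.

\subsection{Comparison of the three formulations}
Let $\theta_{min}$ and $\theta_{max}$ be the extreme singular values of $(\bL^T\ \bH^T)$, and let the eigenvalues of $\bD$ and $\bR$ lie in $[\tau_{min},\tau_{max}]$. Dau\v{z}ickait\.{e} et al.\ \cite{Dauzickaite20} showed that the eigenvalues of $\cA_1$ lie in
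\begin{equation}\label{eq:interval}
[\theta_{min}^2/\tau_{max},\ \theta_{max}^2/\tau_{min}],
\end{equation}
and that $\theta_{min}$ cannot decrease when observations are added. One might hope that a well preconditioned saddle point method has a better guarantee in terms of these quantities. With enough observations it does not.

\begin{cor}\label{cor:spectral}
Let $0<\theta\le1/4$, $N\ge1/\theta$, $0<\psi\le1/2$ and $0<\eps\le1/2$. Let $p\ge C_2k\Lambda/(\theta\sqrt\psi)$, where $C_2$ is a sufficiently large absolute constant, and let $n\ge2p$. Consider the problems with at most $p$ observations, $\|M_i\|\le1$, $\|H_i\|\le1$, $\theta_{min}\ge\theta$, and all eigenvalues of $\bD$ and $\bR$ in $[\psi,1]$. The least number of rounds that gives accuracy $\eps$ on this class is of order
\[
\frac{\Lambda}{\theta\sqrt\psi},
\]
and this order is attained by unpreconditioned CG applied to $\cA_1$.
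\end{cor}
\begin{proof}
We have $\theta_{max}^2\le5$, so the upper bound follows from \eqref{eq:interval} and Theorem~\ref{th:cg}.

For the lower bound, use the constructions of Section~\ref{sec:lower} on a window of $N'=\lfloor1/\theta\rfloor-1\ge3$ steps. After that window, take $M_i=0$, $Q_{i+1}=I$, zero data and no observations. Then $\theta_{min}\ge\|\bL^{-1}\|^{-1}\ge1/(N'+1)\ge\theta$. The proof of Lemma~\ref{lem:N} applies within this class, so we may assume that $\eps\le\eps_0$.

Take $j=1$, $\rho'=\psi$ and $m=\lfloor p/2\rfloor$. By \eqref{eq:eta_bounds}, $\psi\le\eta\le8\psi\le4$. Hence $\beta\ge1/22$ and $\sigma\asymp\sqrt\psi$, while $\ell=2\lfloor N'/3\rfloor\asymp1/\theta$. For large $C_2$ the hypotheses of Lemma~\ref{lem:hard} hold, and both terms in its conclusion are at least a constant times $\Lambda/(\theta\sqrt\psi)$.
\end{proof}

\subsection{Approximate models}
Many preconditioners replace $M_i$ by a cheap approximation $\widetilde M_i$, for example the identity \cite{Gratton18a,Gratton18b}. We now show that the possible gain is limited by the quality of the approximation, even if it costs nothing to apply.

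\begin{cor}\label{cor:approx}
In addition to the assumptions of Theorem~\ref{th:main}, let $16/N\le\Delta\le1$ and $n\ge\max\{4p,8kN\}$. Suppose that the algorithm is also given, for free, matrices $\widetilde M_i$ with $\|M_i-\widetilde M_i\|\le\Delta$. Then accuracy $\eps$ still requires at least $c\,\Delta\,\Theta$ rounds in the worst case, with an absolute constant $c>0$. This holds already for $\widetilde M_i=I$.
\end{cor}
\begin{proof}
Let $s=\lceil\pi/(2\Delta)\rceil$ and $\varphi=\pi/(2s)$. Then $s\asymp1/\Delta$ and $2s\le h$. For a unitary matrix $Y$, put
\[
\mathcal R(Y)=\begin{pmatrix}\cos\varphi\,I&-\sin\varphi\,Y^*\\\sin\varphi\,Y&\cos\varphi\,I\end{pmatrix}.
\]
This matrix is unitary, $\|\mathcal R(Y)-I\|\le\varphi\le\Delta$, and $\mathcal R(-I)^s\,\mathcal R(Y)^s=\diag(Y,Y^*)$.

In both constructions of Section~\ref{sec:lower}, double the state space. The new variables are unobserved and have zero data, with covariances $I$ in the first construction and $\psi I$ in the second. Divide the random part of the window into groups of $2s$ steps, and let any remaining steps be the identity. In each group, draw one random step $Y$ of the original kind, and use $\mathcal R(Y)$ for $s$ steps followed by $\mathcal R(-I)$ for $s$ steps.

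All steps are unitary, and the model errors in this part of the window are still isotropic. Each group acts as $Y$ on the original variables. The calculations in Lemmas~\ref{lem:N} and \ref{lem:hard} are therefore unchanged, except that the number of random factors is now $\ell=\lfloor(N-h)/(2s)\rfloor$ and $\ell=2\lfloor h/(2s)\rfloor$, respectively. A round provides at most $k'=2ks$ products with each factor and with its adjoint.

In both cases $\ell\asymp N/s$ and $k'\ell\le kN$. The choice $m=2k'\ell$ in the first construction needs at most $8kN$ real variables, and the second needs at most $4p$. Replacing $k$ by $k'$ in the proofs gives $T(\eps)\gtrsim N/s$, and gives \eqref{eq:for_j} with its right-hand side divided by $s$. The choice of $j$ is as before.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have determined, up to absolute constants, the worst-case number of parallel rounds of model and adjoint products needed for the inner loop of weak constraint 4D-Var. The result holds for the class \eqref{eq:class}, in the parameter ranges of Theorem~\ref{th:main}. Table~\ref{tab:summary} lists the four regimes and a method that is optimal in each.

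\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|l|c|}
\hline
Regime & Order of $T(\eps)$ & Optimal method & \begin{tabular}{c}Side-by-side sequential\\[-1.2ex] integrations suffice\end{tabular}\\
\hline
$p\le p_1$* & $N+p/k$ & Representers & Yes\\
\hline
$p_1\le p\le p_2$* & $N\big(p\Lambda^2/(k\rho)\big)^{1/3}$ & CG for \eqref{eq:forcing}, randomised preconditioner & Yes\\
\hline
$p\ge p_2$* & $N^2\Lambda/\sqrt\rho$ & CG for \eqref{eq:forcing} & Yes\\
\hline
Otherwise & $N\Lambda/\sqrt\psi$ & CG for $\cA_1$, preconditioned using $\bH^T\bR^{-1}\bH$ & Not claimed\\
\hline
\end{tabular}
\caption{The worst-case number of rounds under the assumptions of Theorem~\ref{th:main}. * applies when the order shown is at most $N\Lambda/\sqrt\psi$.}
\label{tab:summary}
\end{table}

Parallelism in time is used only in the last regime, where the background and model error covariances are relatively well conditioned. There, a preconditioner that contains the observation term and no model information is optimal, in line with the suggestion in \cite{Dauzickaite20}. In none of the regimes can a saddle point formulation improve the order of the cost.

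These conclusions have limits. They are worst-case statements in exact arithmetic, and the constants in the lower bound have not been optimised, so they describe scaling and not run times. We count only model products. The saddle point formulations also avoid $\bD^{-1}$, which is an advantage that our measure of cost ignores. For models that amplify perturbations, the lower bound and parts (i)--(iii) of Theorem~\ref{th:upper} remain valid, but we have not determined the sharp cost.

The lower bound also indicates where to look for better methods. The hard problems have no spatial locality and, apart from those in Corollary~\ref{cor:approx}, no regularity in time. A preconditioner with a better guarantee must use some property beyond \eqref{eq:class}, such as locality, dissipation, an accurate cheap model, or a condition on the observation network. Finding the sharp cost for models with a local spatial stencil would be a natural next step.

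\appendix
\section{Proof of Lemma~\ref{lem:variance}}\label{ap:variance}
We use integration by parts on the unitary group, which gives what are known as Dyson--Schwinger or loop equations \cite{Guionnet19}. Combining such equations with identities like \eqref{eq:ward} to obtain a self-improving bound is a familiar strategy in random matrix theory. Here it must work for arbitrary known subspaces, without losing a power of $\ell$.

We condition on the first $t$ half-rounds throughout. We write $\E$ for $\E_t$, and $\|f\|_{L^q}=(\E|f|^q)^{1/q}$ for a scalar random variable $f$. Let $\mathcal K_i$ be the part of $K'^\perp$ in component $i$, let $\Pi_i$ be the orthogonal projector onto it, and put
\[
m_i=\dim\mathcal K_i\ge m/2,\qquad g_i=\tr(\Pi_iG).
\]
By Lemma~\ref{lem:identities}(c), $\re g_i\ge m/4$. Define
\[
\nu_2=\sup_{w\in K'^\perp,\ r\in K^\perp}\|w^*(G-I)r\|_{L^2},\qquad
\nu_4=\max_i\ \sup_{w\in\mathcal K_i,\ r\in K^\perp}\|w^*(G-I)r\|_{L^4},
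\]
where the suprema are over unit vectors. Both are finite because $G$ is bounded. By Lemma~\ref{lem:identities}(b), it suffices to prove that $\nu_2^2\le26/(m\sigma)$. Fix a unit vector $r\in K^\perp$ and let $z=(G-I)r$.

\medskip\noindent\emph{Step 1: bounds in terms of $\nu_4$.}
Put $y=1+2\sqrt\ell\,\nu_4$. Any $w\in K'^\perp$ is a sum of vectors $w_i\in\mathcal K_i$ with $\sum_i\|w_i\|\le\sqrt\ell\,\|w\|$. Hence $\|w^*z\|_{L^4}\le\sqrt\ell\,\nu_4\|w\|$.

By \eqref{eq:flux}, $\sigma\|z_i\|^2\le1+2|a^*z|$, where $a$ has the components $a_{i-j}=\alpha^{2j}r_{i-j}$ for $1\le j\le\ell$. This vector lies in $K^\perp$ and has norm at most one. By Lemma~\ref{lem:identities}(b) and (c), $a^*z=(a^\flat)^*z$ with $\|a^\flat\|\le1$. Therefore
\begin{equation}\label{eq:A1}
\big\|\,\|\Pi_iz\|^2\big\|_{L^4}\le y/\sigma .
\end{equation}

For a unit vector $w\in\mathcal K_i$, the same lemma gives $w^*Gw-1=w^*(G-I)w^\sharp$ with $\|w^\sharp\|\le1$. Averaging over an orthonormal basis of $\mathcal K_i$ gives the second of the bounds
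\begin{equation}\label{eq:A2}
\|w^*Gw-1\|_{L^4}\le\nu_4,\qquad\|g_i/m_i-1\|_{L^4}\le\nu_4 .
\end{equation}
The $(i,i)$ block of $G^*$ is $(I-W)^{-1}$, where $W$ is $\beta$ times a unitary matrix. Thus \eqref{eq:ward} gives $\sigma\|\Pi_iG^*w\|^2\le2|w^*Gw|$, and so
\begin{equation}\label{eq:A3}
\big\|\,\|\Pi_iG^*w\|^2\big\|_{L^4}\le2y/\sigma .
\end{equation}

\medskip\noindent\emph{Step 2: integration by parts.}
Let $A=\Pi_iA\Pi_i$ be skew-Hermitian. By Lemma~\ref{lem:haar}, the matrix $\exp(sA)V$ has the same distribution as $V$ for all real $s$. The derivative of $G$ at $s=0$ is $GA(G-I)$, so the derivatives of $z$ and $z^*$ are
\[
\partial_Az=GAz,\qquad\partial_Az^*=-z^*AG^* .
\]
Extend $\partial_A$ by the product rule to polynomials $\Phi$ in the entries of $z$ and $z^*$. Then $\E\,\partial_A\Phi=0$. The formulas are complex linear in $A$, so this identity holds for every $A=\Pi_iA\Pi_i$ if we take them as the definition of $\partial_A$.

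Let $w\in\mathcal K_i$ and $f=w^*z$, and let $(e_b)$ be an orthonormal basis of $\mathcal K_i$. Apply the identity to $(e_b^*z)\Phi$ with $A=e_bw^*$, and sum over $b$. This gives
\[
\E[g_if\Phi]=-\E\sum_b(e_b^*z)\,\partial_{e_bw^*}\Phi .
\]
For any fixed vector $u$,
\[
\sum_b(e_b^*z)\,\partial_{e_bw^*}f=(w^*G\Pi_iz)f,\qquad
\sum_b(e_b^*z)\,\partial_{e_bw^*}(z^*u)=-\|\Pi_iz\|^2\,\overline{u^*Gw}.
\]
The choices $\Phi=z^*u$ and $\Phi=f\bar f^2$ therefore give
\begin{align}
\E\big[g_if\,\overline{u^*z}\big]&=\E\big[\|\Pi_iz\|^2\,\overline{u^*Gw}\big],\label{eq:SD2}\\
\E\big[g_i|f|^4\big]&=2\,\E\big[\|\Pi_iz\|^2\,\overline{w^*Gw}\,|f|^2\big]-\E\big[(w^*G\Pi_iz)|f|^2\bar f\big].\label{eq:SD4}
\end{align}

\medskip\noindent\emph{Step 3: the bound on $\nu_4$.}
Let $w\in\mathcal K_i$ be a unit vector. We have $|w^*G\Pi_iz|\le\|\Pi_iG^*w\|\,\|\Pi_iz\|$, so \eqref{eq:A1} and \eqref{eq:A3} give $\|w^*G\Pi_iz\|_{L^4}\le\sqrt2\,y/\sigma$. Take real parts in \eqref{eq:SD4}, and use $\re g_i\ge m/4$, H\"older's inequality, \eqref{eq:A1} and \eqref{eq:A2}:
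\[
\frac m4\|f\|_{L^4}^4\le\frac{2y(1+\nu_4)}\sigma\|f\|_{L^4}^2+\frac{\sqrt2\,y}\sigma\|f\|_{L^4}^3\le\frac{4y^2}\sigma\|f\|_{L^4}^2 .
\]
The last step uses $\|f\|_{L^4}\le1+\nu_4\le y$. Taking the supremum over $i$, $w$ and $r$, and using $m\sigma\ge256\,\ell$, we obtain
\[
\nu_4\le\frac{4y}{\sqrt{m\sigma}}\le\frac4{\sqrt{m\sigma}}+\frac{\nu_4}2 .
\]
Hence
\begin{equation}\label{eq:nu4}
\nu_4\le8/\sqrt{m\sigma},\qquad y\le2 .
\end{equation}

\medskip\noindent\emph{Step 4: the bound on $\nu_2$.}
Now let $w=\sum_iw_i\in K'^\perp$ be a unit vector, with $w_i\in\mathcal K_i$. Put $f=w^*z$ and $f_i=w_i^*z$. Applying \eqref{eq:SD2} to $w_i$, with $u=w$, gives
\[
\E[f_i\bar f]=\frac1{m_i}\E\big[\|\Pi_iz\|^2\,\overline{w^*Gw_i}\big]-\E\Big[\Big(\frac{g_i}{m_i}-1\Big)f_i\bar f\Big].
\]
By Lemma~\ref{lem:identities}, $w^*Gw_i=\|w_i\|^2+w^*(G-I)w_i^\sharp$ with $\|w_i^\sharp\|\le\|w_i\|$. By \eqref{eq:A1} and \eqref{eq:nu4}, the first term on the right therefore has modulus at most
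\[
\frac4{m\sigma}\big(\|w_i\|^2+\nu_2\|w_i\|\big).
\]
By H\"older's inequality, \eqref{eq:A2} and \eqref{eq:nu4}, the second has modulus at most $\nu_4^2\nu_2\|w_i\|\le64\nu_2\|w_i\|/(m\sigma)$. Summing over $i$ and taking the supremum over $w$ and $r$ gives
\[
m\sigma\,\nu_2^2\le4+68\sqrt\ell\,\nu_2\le4+\tfrac{17}4\sqrt{m\sigma}\,\nu_2 .
\]
Solving this quadratic inequality gives $m\sigma\,\nu_2^2\le26$. \qed

\begin{thebibliography}{99}\small

\bibitem{Axelsson86} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48 (1986), 499--523.

\bibitem{Bennett02} A. F. Bennett. \emph{Inverse Modeling of the Ocean and Atmosphere}. Cambridge University Press, 2002.

\bibitem{Bousserez20} N. Bousserez, J. J. Guerrette and D. K. Henze. Enhanced parallelization of the incremental 4D-Var data assimilation algorithm using the Randomized Incremental Optimal Technique. \emph{Q. J. R. Meteorol. Soc.} 146 (2020), 1351--1371.

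\bibitem{Braverman20} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem{Chewi24} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM} 71 (2024).

\bibitem{Courtier94} P. Courtier, J.-N. Th\'epaut and A. Hollingsworth. A strategy for operational implementation of 4D-Var, using an incremental approach. \emph{Q. J. R. Meteorol. Soc.} 120 (1994), 1367--1387.

\bibitem{Dauzickaite20} I. Dau\v{z}ickait\.{e}, A. S. Lawless, J. A. Scott and P. J. van Leeuwen. Spectral estimates for saddle point matrices arising in weak constraint four-dimensional variational data assimilation. \emph{Numer. Linear Algebra Appl.} 27 (2020), e2313. arXiv:1908.07949.

\bibitem{Dauzickaite21a} I. Dau\v{z}ickait\.{e}, A. S. Lawless, J. A. Scott and P. J. van Leeuwen. Randomised preconditioning for the forcing formulation of weak constraint 4D-Var. arXiv:2101.07249, 2021.

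\bibitem{Dauzickaite21b} I. Dau\v{z}ickait\.{e}, A. S. Lawless, J. A. Scott and P. J. van Leeuwen. On time-parallel preconditioning for the state formulation of incremental weak constraint 4D-Var. arXiv:2105.09802, 2021.

\bibitem{Derezinski26} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{Fisher17} M. Fisher and S. G\"urol. Parallelization in the time dimension of four-dimensional variational data assimilation. \emph{Q. J. R. Meteorol. Soc.} 143 (2017), 1136--1147.

\bibitem{Frangella23} Z. Frangella, J. A. Tropp and M. Udell. Randomized Nystr\"om preconditioning. \emph{SIAM J. Matrix Anal. Appl.} 44 (2023), 718--752.

\bibitem{Gratton18a} S. Gratton, S. G\"urol, E. Simon and Ph. L. Toint. A note on preconditioning weighted linear least-squares, with consequences for weakly constrained variational data assimilation. \emph{Q. J. R. Meteorol. Soc.} 144 (2018), 934--940.

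\bibitem{Gratton18b} S. Gratton, S. G\"urol, E. Simon and Ph. L. Toint. Guaranteeing the convergence of the saddle formulation for weakly constrained 4D-Var data assimilation. \emph{Q. J. R. Meteorol. Soc.} 144 (2018), 2592--2602.

\bibitem{Guionnet19} A. Guionnet. \emph{Asymptotics of Random Matrices and Related Models: The Uses of Dyson--Schwinger Equations}. American Mathematical Society, 2019.

\bibitem{Halko11} N. Halko, P. G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53 (2011), 217--288.

\bibitem{HopeCollins26} J. Hope-Collins, J. M. Tabeart and D. A. Ham. fdvar: Automated parallel-in-time 4DVar data assimilation for any PDE using Firedrake. arXiv:2611.34998, 2026.

\bibitem{Johansson97} K. Johansson. On random matrices from the compact classical groups. \emph{Ann. of Math.} 145 (1997), 519--545.

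\bibitem{Langberg20} M. Langberg, S. Li, S. V. Mani Jayaraman and A. Rudra. Topology dependent bounds for FAQs. arXiv:2003.05575, 2020.

\bibitem{Palitta23} D. Palitta and J. M. Tabeart. Stein-based preconditioners for weak-constraint 4D-var. \emph{J. Comput. Phys.} 482 (2023), 112068.

\bibitem{Saad03} Y. Saad. \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed. SIAM, 2003.

\bibitem{Scaman17} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{International Conference on Machine Learning}, 2017.

\bibitem{Shamir26} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\bibitem{Simon05} B. Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society, 2005.

\bibitem{TabeartPearson} J. M. Tabeart and J. W. Pearson. Saddle point preconditioners for weak-constraint 4D-Var. arXiv:2105.06975, 2021.

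\bibitem{Tremolet06} Y. Tr\'emolet. Accounting for an imperfect model in 4D-Var. \emph{Q. J. R. Meteorol. Soc.} 132 (2006), 2483--2504.

\end{thebibliography}
\end{document}
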